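# Sparse Representations of Dynamical Networks: Short Proofs by Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the parametrization, coprimeness, conversion and stabilization theorems of Sabău, Sperilă, Oară and Jadbabaie for System Response-Type Realizations (SRTRs). The setting is an observable realization of order $n$ whose outputs are its first $p<n$ states. We show that their formula lists all SRTR pairs exactly when this realization is minimal, and we prove necessity for each realization rather than by an example. For minimal realizations, coprimeness follows from one multiplication of a Bézout identity. One determinant identity then shows that a stable SRTR pair of a minimally realized stabilizing controller can be implemented row by row, provided that the rows and the plant have stabilizable and detectable realizations. The proofs are the same in continuous and discrete time.

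**Key words.** Sparse representations, Schur complements, coprime factors, distributed controllers.

**MSC codes.** 93A14, 93B20, 93C05

## 1. Introduction

A controller whose Transfer Function Matrix (TFM) is full may still be implementable over a sparse network. If the TFM is written as $(\lambda I-\mathbf W)^{-1}\mathbf V$, each node can evaluate its own row of $\lambda u=\mathbf Wu+\mathbf Vz$, using only the signals that occur in that row. Three questions arise: which pairs $(\mathbf W,\mathbf V)$ are available, whether they are coprime, and whether the separately implemented rows still stabilize the plant.

### 1.1. Context

Gonçalves and Warnick [2] obtained such a pair by eliminating the unmeasured states of a Linear and Time-Invariant (LTI) system. Sabău, Oară, Warnick and Jadbabaie [3] embedded it in a family indexed by a constant matrix $K$, and related this family to coprime factorizations. The underlying change of coordinates is that of Luenberger's reduced-order observer [4].

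Motivated by System-Level Synthesis [5], Sabău, Sperilă, Oară and Jadbabaie [1] named these pairs SRTRs and answered all three questions. Their central result, Theorem 3.14, parametrizes the SRTR pairs of a minimal realization. Their Sections 4.1–4.4 build on it to obtain coprimeness, conversions to and from stable coprime factors, and distributed stabilization. The last of these extends their work on network realization functions [6].

### 1.2. Motivation

The proofs in [1] pass through a nonminimal realization of order $2n$, Rosenbrock realizations of improper matrices, and a classification of stable coprime factorizations. The stabilization proof also treats the two time domains separately and imports parts of a proof from [6].

Moreover, the necessity of minimality in Theorem 3.14 is shown by a single example. Remark 3.15 of [1] leaves open whether the formula might list all SRTR pairs for some other nonminimal realization.

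### 1.3. Contribution

We derive Theorem 3.14 of [1], and the results of its Sections 4.1–4.4, from the two elementary identities (3.3) and (3.4) satisfied by a Schur complement. No result of [1] or [6] is used.

| Result in [1] | Argument there | Argument here |
|---|---|---|
| Theorem 3.14, formula and sufficiency | reduction of an order-$2n$ realization, then state equivalence | (3.3), then state equivalence |
| Theorem 3.14, necessity | one example | a rank-one perturbation, valid for every observable nonminimal realization |
| Theorem 4.4, coprimeness | two irreducible Rosenbrock realizations and their system matrices | two explicit right inverses |
| Sections 4.2–4.3, conversions | classification of coprime factorizations, state-space computations | the same right inverses, a triangular resolvent |
| Section 4.4, stabilization | coprime factors of plant and controller, pole counting, results of [6] | the polynomial identity (4.5) |

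The second row settles the question in Remark 3.15 of [1], under that paper's standing assumptions.

Several ideas are borrowed. The use of state equivalence for sufficiency is that of [1], and the matrix $\mathbf E$ below is the first block row of the elimination matrix in [1, 3]. Yuan, Glover and Gonçalves [7, proof of Proposition 5] use this row pointwise, on left null vectors of $[\lambda I-\mathbf W\ \ \mathbf V]$. Our Bézout identity is a global counterpart, which needs no separate treatment of poles. Testing stability through the determinant of the return difference is classical [8, 9].

We do not revisit the sufficient conditions for sparsity in Section 4.5 of [1], or the solvability of its Riccati equation.

### 1.4. Outline of the Paper

Section 2 lists the textbook facts that we need. Section 3 derives the two identities and states the parametrization theorem. Section 4 states the remaining results, Section 5 gives two small examples, and Section 6 concludes. Appendix A justifies the textbook facts, and Appendix B proves the results of Sections 3 and 4.

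## 2. Preliminaries

### 2.1. Notation

Constant matrices are real, and boldface letters denote real-rational matrices in $\lambda$. For a square $M$, we abbreviate $\lambda I-M$ to $\lambda-M$. If $M$ is constant, we put $\chi_M:=\det(\lambda-M)$.

The stability domain $\mathbb S$ is the open left half-plane in continuous time and the open unit disk in discrete time. A polynomial is *stable* if all its roots lie in $\mathbb S$. A TFM is *stable* if it is proper and all its poles lie in $\mathbb S$.

### 2.2. Realization Theory

The realization $(A,B,C,D)$ has TFM $D+C(\lambda-A)^{-1}B$ and characteristic polynomial $\chi_A$. We omit $D$ when it is zero. A realization is minimal if and only if it is controllable and observable. In that case its order is the McMillan degree of the TFM, and the roots of $\chi_A$ are the poles, with multiplicity. We use four standard facts [10, 11].

**(F1)** If $(A,B,C)$ is minimal, every realization with the same order and TFM equals $(TAT^{-1},TB,CT^{-1})$ for some invertible $T$.

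**(F2)** If $(A,B)$ is controllable, then $(\lambda-A)\mathbf X+B\mathbf Y=I$ for some polynomial matrices $\mathbf X$ and $\mathbf Y$.

**(F3)** The characteristic polynomial of a realization is that of a minimal realization of its TFM, multiplied by a polynomial. This extra factor is stable if the realization is stabilizable and detectable.

**(F4)** If $C(\lambda-A)^{-1}B$ is square, then $\chi_{A+BC}=\chi_A\det\big(I-C(\lambda-A)^{-1}B\big)$.

### 2.3. Rational Matrix Theory

Zeros in $\mathbb C_\infty:=\mathbb C\cup\{\infty\}$ are understood in the Smith–McMillan sense. Following [1], a factorization $\mathbf G=\mathbf M^{-1}\mathbf N$ is a *fully left coprime factorization* (FLCF) if $[\mathbf M\ \ \mathbf N]$ has no zeros in $\mathbb C_\infty$. It is a *left coprime factorization (LCF) over* $\mathbb S$ if $[\mathbf M\ \ \mathbf N]$ has neither poles nor zeros in $\mathbb C_\infty\setminus\mathbb S$. We exclude zeros by the following test.

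**(F5)** If a TFM has a right inverse with no pole at $\mu\in\mathbb C_\infty$, then it has full row normal rank and no zero at $\mu$.

## 3. Representations for LTI Networks

### 3.1. State-Space Realizations

Fix $1\le p<n$ and consider the $p\times m$ TFM $\mathbf G=C(\lambda-A)^{-1}B$, with a realization of order $n$ partitioned as

$$
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad C=\begin{bmatrix}I_p&O\end{bmatrix}.\tag{3.1}
$$

We keep the standing hypothesis of [1].

**Assumption 3.1.** The pair $(C,A)$ is observable.

To any $(A,B)$ of these dimensions, observable or not, associate its *eliminated pair* $(\mathbf W,\mathbf V)$, defined by

$$
[\mathbf W\ \ \mathbf V]:=[A_{11}\ \ B_1]+A_{12}(\lambda-A_{22})^{-1}[A_{21}\ \ B_2].\tag{3.2}
$$

Put $\mathbf E:=[\,I_p\ \ \ A_{12}(\lambda-A_{22})^{-1}]$. Block multiplication and Schur's determinant formula give

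$$
\mathbf E\,(\lambda-A)=(\lambda-\mathbf W)\,C,\qquad \mathbf EB=\mathbf V,\tag{3.3}
$$

$$
\det(\lambda-\mathbf W)=\chi_A/\chi_{A_{22}}.\tag{3.4}
$$

### 3.2. System Response-Type Realizations

**Definition 3.2** ([1, Definition 3.10]). An *SRTR pair* of (3.1) consists of proper TFMs $\mathbf W$ and $\mathbf V$ such that $\mathbf G=(\lambda-\mathbf W)^{-1}\mathbf V$ and $[\mathbf W\ \ \mathbf V]$ has McMillan degree at most $n-p$. The pair is *stable* if both TFMs are stable.

For $K\in\mathbb R^{(n-p)\times p}$, let $T_K:=\begin{bmatrix}I&O\\K&I\end{bmatrix}$. Then $CT_K=C$ and $T_KT_{K'}=T_{K+K'}$. The transformed matrices $A^K:=T_KAT_K^{-1}$ and $B^K:=T_KB$ are

$$
A^K=\begin{bmatrix}A_{11}-A_{12}K&A_{12}\\KA_{11}-KA_{12}K+A_{21}-A_{22}K&A_{22}+KA_{12}\end{bmatrix},\qquad B^K=\begin{bmatrix}B_1\\KB_1+B_2\end{bmatrix}.\tag{3.5}
$$

Denote their blocks by $A^K_{ij}$ and $B^K_i$, their eliminated pair by $(\mathbf W_K,\mathbf V_K)$, and the corresponding $\mathbf E$ by $\mathbf E_K$. Substituting (3.5) into (3.2) gives exactly the formula of Theorem 3.14 in [1], which we now state in its strong form.

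**Theorem 3.3.** For every realization (3.1) satisfying Assumption 3.1:

**a)** $(\mathbf W_K,\mathbf V_K)$ is an SRTR pair for each $K\in\mathbb R^{(n-p)\times p}$;

**b)** these are all the SRTR pairs of (3.1) if and only if (3.1) is minimal.

*Proof.* See Appendix B.

## 4. Main Results

Throughout this section, the realization (3.1) is minimal. By Theorem 3.3, statements about $(\mathbf W_K,\mathbf V_K)$ therefore cover all its SRTR pairs.

### 4.1. Coprimeness of SRTR Pairs

**Theorem 4.1.** Let (3.1) be minimal. For every $K$, there is a polynomial matrix $\mathbf R$ with

$$
[\lambda-\mathbf W_K\ \ \ \mathbf V_K]\,\mathbf R=I_p,\tag{4.1}
$$

and $(\lambda-\mathbf W_K,\mathbf V_K)$ is an FLCF of $\mathbf G$.

*Proof.* See Appendix B.

### 4.2. From SRTR Pairs to Left Coprime Factorizations

For a stable pair, the only unstable poles of $\lambda-\mathbf W_K$ are at infinity. A first-order filter removes them.

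**Theorem 4.2.** Let (3.1) be minimal and let $(\mathbf W_K,\mathbf V_K)$ be stable. Let $\mathbf\Theta:=C_x(\lambda-A_x)^{-1}B_x$, where $A_x,B_x,C_x\in\mathbb R^{p\times p}$, the polynomial $\chi_{A_x}$ is stable, and $B_x,C_x$ are invertible. Then:

**a)** $[\mathbf M\ \ \mathbf N]:=\mathbf\Theta\,[\lambda-\mathbf W_K\ \ \mathbf V_K]$ is an LCF over $\mathbb S$ of $\mathbf G$;

**b)** every pole of $[\mathbf W_K\ \ \mathbf V_K]$ is a pole of $[\mathbf M\ \ \mathbf N]$, with at least the same multiplicity.

*Proof.* See Appendix B.

### 4.3. From Left Coprime Factorizations to SRTR Pairs

The reverse conversion uses a Riccati equation, which says that $T_K$ makes the state matrix of the factorization block triangular.

**Theorem 4.3.** Let (3.1) be minimal, and let

$$
[\mathbf M\ \ \mathbf N]=[U\ \ O]+UC(\lambda-A-FC)^{-1}[F\ \ B],\qquad F=\begin{bmatrix}F_1\\F_2\end{bmatrix},\tag{4.2}
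$$

be an LCF over $\mathbb S$ of $\mathbf G$, with $U$ invertible. Suppose that $K$ solves

$$
K(A_{11}+F_1)-KA_{12}K+(A_{21}+F_2)-A_{22}K=O,\tag{4.3}
$$

and put $A_x:=A_{11}+F_1-A_{12}K$. Then:

**a)** $T_K$ leaves the output and feedthrough matrices of (4.2) unchanged, and turns its state and input matrices into

$$
\begin{bmatrix}A_x&A_{12}\\O&A^K_{22}\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}A_x-A^K_{11}&B_1\\-A^K_{21}&B^K_2\end{bmatrix};
$$

**b)** $[\lambda I_p\ \ O]+(\lambda-A_x)U^{-1}[-\mathbf M\ \ \mathbf N]=[\mathbf W_K\ \ \mathbf V_K]$, and this SRTR pair is stable.

*Proof.* See Appendix B.

### 4.4. Stabilizing SRTR Implementations

Now regard $\mathbf G$ as a controller for an $m\times p$ plant $\mathbf P$. The *centralized loop* is

$$
u=\mathbf Gz,\qquad v=u+w,\qquad y=\mathbf Pv+\zeta,\qquad z=y+r.
$$

We say that $\mathbf G$ *stabilizes* $\mathbf P$ if the TFM from $(r,w,\zeta)$ to $(y,u,z,v)$ exists and is stable.

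Such a plant is proper, so it has state-space realizations. Indeed, the map $\mathbf Z:=\mathbf P(I-\mathbf{GP})^{-1}$ from $w$ to $y$ is proper, $\mathbf G$ is strictly proper, and $\mathbf P=\mathbf Z(I+\mathbf{GZ})^{-1}$.

The *distributed loop* replaces $u=\mathbf Gz$ by

$$
u=\mathbf H\begin{bmatrix}u+\delta\\z\end{bmatrix},\qquad \mathbf H:=\lambda^{-1}[\mathbf W_K\ \ \mathbf V_K],\tag{4.4}
$$

where $\delta$ is a communication disturbance. Split $\mathbf H$ into block rows $\mathbf H_1,\dots,\mathbf H_k$ with $p_1,\dots,p_k$ rows, each implemented by its own realization. The row-by-row implementation of [1] is the case $p_1=\dots=p_k=1$.

**Theorem 4.4.** Let (3.1) be minimal, let $(\mathbf W_K,\mathbf V_K)$ be stable, and let $\mathbf G$ stabilize $\mathbf P$. Choose any stabilizable and detectable realizations of $\mathbf P,\mathbf H_1,\dots,\mathbf H_k$, with characteristic polynomials $\chi_P,\chi_1,\dots,\chi_k$. Let $\chi_c$ and $\chi_d$ be the characteristic polynomials of the resulting centralized and distributed loops. Then, in either time domain:

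**a)** the two loops are related by

$$
\lambda^p\,\chi_{A_{22}+KA_{12}}\;\chi_d=\chi_c\,\chi_1\cdots\chi_k;\tag{4.5}
$$

**b)** $\chi_d$ is stable, that is, the state dynamics of the distributed loop are asymptotically stable;

**c)** the TFM from $(r,w,\zeta,\delta)$ to $(y,u,z,v)$ in the distributed loop is stable.

*Proof.* See Appendix B.

The time domain matters only for the stability of $\mathbf H$ itself.

**Proposition 4.5.** Let (3.1) be minimal and let $(\mathbf W_K,\mathbf V_K)$ be stable. In discrete time, $\mathbf H$ is stable. In continuous time, it is unstable, having a pole at $0$ with residue of rank $p$.

*Proof.* See Appendix B.

## 5. Numerical Examples

We first illustrate the necessity proof on the uncontrollable example of [1],

$$
A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad \mathbf G=\frac1{\lambda+1}.
$$

For $K=-1$, the row $[1\ \ 1]$ annihilates the reachable subspace of $(A^K,B^K)$. Adding $t\,[1\ \ 1]$ to the first row of $A^K$ and eliminating gives

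$$
\lambda-\mathbf W=\frac{(\lambda+1)(\lambda+1-t)}{\lambda+2},\qquad \mathbf V=\frac{\lambda+1-t}{\lambda+2}.
$$

For $t\neq0$, the zero $t-1$ of $\lambda-\mathbf W$ is not an eigenvalue of $A$. It is not cancelled unless $t=-1$. By (3.4), every $t\notin\{0,-1\}$ thus gives an SRTR pair outside the family of Theorem 3.3.

To illustrate (4.5), take, in continuous time, $p=2$, $K=O$ and

$$
A=\begin{bmatrix}-4&0&1\\0&-3&1\\1&0&-1\end{bmatrix},\qquad B=\begin{bmatrix}-6\\0\\0\end{bmatrix},\qquad \mathbf P=\frac{1}{\lambda-1}\,[1\ \ 1].
$$

This controller realization is minimal. With a first-order realization of $\mathbf P$, we get $\chi_c=\lambda^4+7\lambda^3+16\lambda^2+15\lambda+15$, which is stable by the Routh–Hurwitz test. Minimal realizations of the two rows of $\mathbf H$ have $\chi_1=\chi_2=\lambda(\lambda+1)$ and lead to

$$
\dot u_1=-4u_1+q_1-6z,\quad \dot q_1=-q_1+u_1,\qquad\quad \dot u_2=-3u_2+q_2,\quad \dot q_2=-q_2+u_1.
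$$

Identity (4.5) gives $\chi_d=(\lambda+1)\chi_c$. The extra mode is $q_1-q_2$, the disagreement between the two nodes' copies of the eliminated state.

## 6. Conclusions

The SRTR pairs of (3.1) are the eliminated pairs of the order-$n$ realizations of $\mathbf G$ with output matrix $[I_p\ \ O]$. This description reduces their parametrization to state equivalence, and shows that the parametrization is incomplete for every observable nonminimal realization. In the minimal case, elimination carries the Bézout identity of $(A,B)$ to the pair, while its determinant formula relates the distributed loop to the centralized one.

## Appendix A. Auxiliary Results

The facts of Section 2 are classical. We recall their proofs for completeness.

**(F1).** Let $(\hat A,\hat B,\hat C)$ be the second realization. Put $\mathbf Q:=(\lambda-A)^{-1}B$ and $\hat{\mathbf Q}:=(\lambda-\hat A)^{-1}\hat B$. Multiplying the common TFM by $\lambda^j$ and taking strictly proper parts gives $CA^j\mathbf Q=\hat C\hat A^j\hat{\mathbf Q}$ for all $j\ge0$. By observability, $\mathbf Q=S\hat{\mathbf Q}$ for a constant square $S$. By controllability, no nonzero constant row annihilates $\mathbf Q$, so $S$ has an inverse $T$.

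From $\lambda\mathbf Q=A\mathbf Q+B$ and its counterpart for $\hat{\mathbf Q}=T\mathbf Q$, we get $(TA-\hat AT)\mathbf Q=\hat B-TB$. One side is strictly proper and the other is constant, so both vanish. Also $(C-\hat CT)\mathbf Q=O$. Hence $\hat AT=TA$, $\hat B=TB$ and $\hat CT=C$.

**(F2).** Write $I=\sum_jA^jBY_j$ with finitely many constant $Y_j$, and put $\mathbf Y:=\sum_j\lambda^jY_j$. Then $I-B\mathbf Y=\sum_j(A^j-\lambda^jI)BY_j$ is $\lambda-A$ times a polynomial matrix.

**(F3).** In the Kalman decomposition, the state matrix is block triangular. One diagonal block belongs to a minimal realization, and the eigenvalues of the others are uncontrollable or unobservable.

**(F4).** Factor out $\lambda-A$ and use $\det(I-XY)=\det(I-YX)$.

**(F5).** The rank claim is clear. Write the TFM in local Smith–McMillan form $\mathbf U_1[\mathbf D\ \ O]\mathbf U_2$, with $\mathbf D$ diagonal and $\mathbf U_1,\mathbf U_2$ finite and invertible at $\mu$. If $\mathbf R$ is the right inverse, then $\mathbf D^{-1}=[I\ \ O]\mathbf U_2\mathbf R\mathbf U_1$ has no pole at $\mu$. So no diagonal entry of $\mathbf D$ vanishes there.

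## Appendix B. Proofs of the Main Results

**Proof of Theorem 3.3.** We first observe that

> $(\ast)$ the SRTR pairs are exactly the eliminated pairs of the order-$n$ realizations $(\hat A,\hat B,C)$ of $\mathbf G$.

Indeed, read (3.2) as a state-space realization of order $n-p$. It shows that the eliminated pairs of arbitrary $(\hat A,\hat B)$ are exactly the proper pairs of McMillan degree at most $n-p$, since a smaller realization can be padded with zeros. Multiplying the first identity of (3.3) for $(\hat A,\hat B)$ on the right by $(\lambda-\hat A)^{-1}\hat B$ gives $(\lambda-\mathbf W)^{-1}\mathbf V=C(\lambda-\hat A)^{-1}\hat B$. This proves $(\ast)$.

Point **a)** follows, because $(A^K,B^K,C)$ realizes $\mathbf G$.

For point **b)**, first let (3.1) be minimal. By (F1), each realization in $(\ast)$ comes from (3.1) through an invertible $T$ with $CT=C$. Such a matrix factors as $T=\operatorname{diag}(I_p,L)\,T_K$ with $L$ invertible. The matrix $L$ cancels in (3.2), so the eliminated pair is $(\mathbf W_K,\mathbf V_K)$.

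Now let (3.1) be nonminimal. By Assumption 3.1 it is uncontrollable, so some nonzero real row $\eta=[\eta_1\ \ \eta_2]$ satisfies $\eta A^jB=O$ for all $j\geq0$. We may assume $\eta_1\ne O$: passing to $(A^{K_0},B^{K_0})$ only reindexes the family $(\mathbf W_K,\mathbf V_K)$, and it replaces $\eta_1$ by $\eta_1-\eta_2K_0$. For real $t$, put

$$
\hat A:=A+t\begin{bmatrix}\eta_1^\top\\O\end{bmatrix}\eta .
$$

By induction, $\hat A^jB=A^jB$ for all $j$. So $(\hat A,B,C)$ realizes $\mathbf G$, and its eliminated pair $(\hat{\mathbf W},\hat{\mathbf V})$ is an SRTR pair by $(\ast)$.

Since $\operatorname{tr}\hat A=\operatorname{tr}A+t\,\eta_1\eta_1^\top$ is unbounded, we can choose $t$ so that $\hat A$ has an eigenvalue $\mu$ outside the spectra of $A$ and $A_{22}$. As $\hat A_{22}=A_{22}$, identity (3.4) gives

$$
\det(\lambda-\hat{\mathbf W})=\frac{\chi_{\hat A}}{\chi_{A_{22}}},\qquad \det(\lambda-\mathbf W_K)=\frac{\chi_A}{\chi_{A_{22}+KA_{12}}}.
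$$

The first function has a zero at $\mu$. The second has none there, whatever $K$ is. Hence $\hat{\mathbf W}\neq\mathbf W_K$ for every $K$. ∎

**Proof of Theorem 4.1.** By (F2), there are polynomial $\mathbf X,\mathbf Y$ with $(\lambda-A^K)\mathbf X+B^K\mathbf Y=I_n$. Multiply by $\mathbf E_K$ on the left and by $C^\top$ on the right. By (3.3) and $\mathbf E_KC^\top=I_p$,

$$
(\lambda-\mathbf W_K)\,C\mathbf XC^\top+\mathbf V_K\,\mathbf YC^\top=I_p .
$$

This is (4.1), and by (F5) it excludes finite zeros. The right inverse $\begin{bmatrix}(\lambda-\mathbf W_K)^{-1}\\O\end{bmatrix}$ is proper because $\mathbf W_K$ is proper, and it excludes a zero at infinity. ∎

**Proof of Theorem 4.2.** Both $\mathbf\Theta$ and $\lambda\mathbf\Theta$ are stable, hence so is $[\mathbf M\ \ \mathbf N]$. Clearly $\mathbf M^{-1}\mathbf N=\mathbf G$. The matrix $\mathbf\Theta^{-1}=B_x^{-1}(\lambda-A_x)C_x^{-1}$ is polynomial, so $\mathbf R\mathbf\Theta^{-1}$ is a polynomial right inverse of $[\mathbf M\ \ \mathbf N]$. Since $\mathbf M(\infty)=C_xB_x$ is invertible, $\begin{bmatrix}\mathbf M^{-1}\\O\end{bmatrix}$ is a proper right inverse. Point **a)** follows from (F5).

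For point **b)**, write

$$
[\mathbf W_K\ \ \mathbf V_K]=[\lambda I_p\ \ O]+\mathbf\Theta^{-1}[-\mathbf M\ \ \mathbf N],
$$

and let $\hat A$ be the state matrix of a minimal realization of $[\mathbf M\ \ \mathbf N]$. Since $\lambda(\lambda-\hat A)^{-1}=I+\hat A(\lambda-\hat A)^{-1}$, the strictly proper part of the right-hand side has a realization with state matrix $\hat A$. Now apply (F3). ∎

**Proof of Theorem 4.3.** The transformed state matrix is $T_K(A+FC)T_K^{-1}=A^K+T_KFC$, so its second block column is that of $A^K$. By (3.5) applied to $A+FC$, together with (4.3), its first block column is $\begin{bmatrix}A_x\\O\end{bmatrix}$. Subtracting the first block column of $A^K$ gives $T_KF$, and point **a)** follows.

The resolvent of this triangular matrix has first block row $(\lambda-A_x)^{-1}\mathbf E_K$. Also $\mathbf E_KT_KF=A_x-\mathbf W_K$ by (3.2). Therefore

$$
(\lambda-A_x)U^{-1}[\mathbf M\ \ \mathbf N]=[\lambda-A_x+\mathbf E_KT_KF\ \ \ \mathbf E_KB^K]=[\lambda-\mathbf W_K\ \ \ \mathbf V_K],
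$$

which is the identity in **b)**. It shows that every finite pole of the proper TFM $[\mathbf W_K\ \ \mathbf V_K]$ is a pole of $[\mathbf M\ \ \mathbf N]$, so the pair is stable. ∎

**Proof of Theorem 4.4.** Set the exogenous signals to zero and cut each loop at $u$. Both open loops are strictly proper cascades with block triangular state matrices. Their TFMs are $\mathbf{GP}$ and $\lambda^{-1}(\mathbf W_K+\mathbf V_K\mathbf P)$. By (F4),

$$
\chi_c=\chi_P\,\chi_A\det(I-\mathbf{GP}),\qquad \lambda^p\chi_d=\chi_P\,\chi_1\cdots\chi_k\,\det(\lambda-\mathbf W_K-\mathbf V_K\mathbf P).
$$

Now $\lambda-\mathbf W_K-\mathbf V_K\mathbf P=(\lambda-\mathbf W_K)(I-\mathbf{GP})$, and $\det(\lambda-\mathbf W_K)=\chi_A/\chi_{A_{22}+KA_{12}}$ by (3.4). This proves **a)**.

For **b)**, recall why $\chi_c$ is stable (see also [11, Section 5.3]). The centralized loop, with inputs $(w,r)$ and outputs $(y,u)$, arises from the direct sum of plant and controller by well-posed static output feedback. Such feedback preserves stabilizability and detectability. The TFM of this loop is stable, so $\chi_c$ is stable by (F3).

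Next, $\lambda\mathbf H_i$ is stable. Following a minimal realization of it by $\lambda^{-1}I_{p_i}$ realizes $\mathbf H_i$ with characteristic polynomial $\lambda^{p_i}g_i$, where $g_i$ is stable. Applying (F3) to this realization and to the chosen one shows that $\chi_i$ divides $\lambda^{p_i}g_ih_i$ for some stable $h_i$. Insert this in (4.5) and cancel $\lambda^p=\prod_i\lambda^{p_i}$. We find that $\chi_d$ divides the stable polynomial $\chi_c\prod_ig_ih_i$, which proves **b)**.

Finally, the TFM in **c)** has a realization whose state matrix is that of the distributed loop. It is therefore stable by **b)**. ∎

**Proof of Proposition 4.5.** In discrete time, $\lambda^{-1}$ is stable. In continuous time, the stable pair has no pole at $0$, so (4.1) can be evaluated there. It shows that $[\mathbf W_K(0)\ \ \mathbf V_K(0)]$, the residue of $\mathbf H$ at $0$, has rank $p$. ∎
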